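# DISTRIBUTIONAL SYMMETRY LEARNING WITHOUT A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The vector fields that preserve a probability density form an infinite-dimensional subspace, which symmetry discovery estimates from a surrogate density. Existing guarantees bound the recovery error by a score error divided by a spectral gap. We determine the error itself. For every positive log-concave target and every positive continuous surrogate, the distance between their symmetry subspaces is comparable to the largest total variation distance between their conditional laws on a *cell*. A cell is a convex region on which the target is nearly flat, which carries a fixed share of the nearby mass, and which extends in at least two directions. The constants depend only on the dimension, and neither a derivative of the surrogate nor a spectral gap appears. For Gaussian targets, the sensitivity to score error is governed by the second-largest standard deviation, while the gap is governed by the largest. Analytically, the result is a nonlinear Coifman–Rochberg–Weiss theorem that holds uniformly over log-concave densities.

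## 1 INTRODUCTION

Distributional symmetry discovery looks for transformations that leave a data density $q$ unchanged (Yang et al., 2023). Anonymous (2026) casts this task as recovering the kernel of the symmetry-measuring operator

$$\mathcal Av=\nabla\log q\cdot v+\nabla\cdot v$$

on $\mathcal H=L^2(q;\mathbb R^n)$. Their theorem bounds the subspace error by a multiple of $\delta/\lambda$, where $\delta$ is the error in the operator and $\lambda$ is its spectral gap. They show that the bound is attained by *direct* perturbations, which alter the operator freely. They also study *physical* perturbations, which come from replacing $q$ by another density $\hat q$, and observe smaller errors.

That theorem assumes a finite-dimensional kernel. For $n\ge2$, however, the kernel of $\mathcal A$ on $\mathcal H$ contains $J/q$ for every compactly supported divergence-free field $J$. The theorem therefore applies only after the candidate generators have been restricted, for example to linear fields. Without a restriction, even a slightly wrong Gaussian covariance gives $\delta=\infty$.

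We therefore ask: *when every vector field is a candidate generator, which discrepancy between two densities does the distance between their symmetry subspaces measure?*

We answer this for log-concave targets. Our contributions are:

- **A two-sided characterization.** The subspace distance is comparable to a worst-case local total variation distance. No smallness or differentiability of the surrogate error is assumed.
- **The condition number.** Sensitivity to score error is governed by the diameter of the largest cell. This is at most a constant times $1/\lambda$ and can be smaller by any factor.
- **A localization principle.** Under a log-concave measure, the distance from a vector field to the gradients is controlled by the same distances on convex pieces where the density is nearly constant. The constant does not depend on the measure.
- **Explicit examples.** We find the exact, dimension-free sensitivity of every Gaussian. We also show that the physical rotation of Anonymous (2026) is harmless on $\mathcal H$, whereas their physical scaling causes an error of order one at every positive strength.

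## 2 Notions of Surrogate Accuracy

Write $\varphi=\log(\hat q/q)$, and let $P$ project orthogonally onto $\ker\mathcal A$. To first order in a bounded $\varphi$, the subspace error is the norm of the commutator of $P$ with multiplication by $\varphi$. Earlier work can thus be grouped by the way it measures $\varphi$.

**Operator error.** Perturbation theory in the style of Davis & Kahan (1970) underlies several guarantees for symmetry discovery (Ennes & Tinarrage, 2023; Thornton, 2026; Anonymous, 2026). In our setting the operator error is $\delta=\operatorname{ess\,sup}|\nabla\varphi|$. The same kernel also arises as the space of score errors that do not affect the marginals of a diffusion model (Khelifa et al., 2026).

**Mean oscillation.** For Lebesgue measure, the commutator norm is comparable to the BMO norm of $\varphi$ (Coifman et al., 1976; 1993). Versions on Lipschitz domains have constants that depend on the domain (Lou & McIntosh, 2004; Chang et al., 2005). Log-concave measures present two further difficulties: they are not doubling, and their level sets can be arbitrarily thin. For the standard Gaussian, Mauceri & Meda (2007) introduced a BMO space based on balls of radius about $1/(1+|x|)$. Our cells have that size in this case.

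**Semigroup averages.** Dahmani et al. (2018) prove dimension-free weighted bounds for the Riesz transform under nonnegative Bakry–Émery curvature, in terms of a Poisson $A_2$ characteristic. For the weight $e^\varphi$, this characteristic is at least $\mathbb E_qe^{\varphi}\,\mathbb E_qe^{-\varphi}$. Section 4 gives examples where this product diverges while the subspace error tends to zero, so it cannot characterize the error.

Table 1: Estimates related to the stability of $\ker\mathcal A$. The middle three rows concern commutators, div–curl products or weighted Riesz transforms.

| Work | Base measure | Accuracy notion | Two-sided | Constants depend on |
|---|---|---|---|---|
| Anonymous (2026) | Any, with finite-dimensional kernel | $\delta/\lambda$ | No | Kernel dimension |
| Coifman et al. (1976; 1993) | Lebesgue | BMO | Yes | $n$ |
| Lou & McIntosh (2004); Chang et al. (2005) | Lipschitz domain | BMO | Yes | The domain |
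| Dahmani et al. (2018) | Log-concave | Poisson $A_2$ | No | Exponent only |
| This paper | Log-concave | Local total variation | Yes | $n$ |

## 3 Stability of the Full Symmetry Subspace

### 3.1 Symmetry Subspaces and Cells

Let $n\ge2$. For an open set $F\subseteq\mathbb R^n$, let $\mathcal J(F)$ denote the smooth divergence-free fields with compact support in $F$. Given positive continuous probability densities $q$ and $\hat q$, define

$$\mathcal V=\overline{\{J/q:J\in\mathcal J(\mathbb R^n)\}},\qquad \widehat{\mathcal V}=\overline{\{J/\hat q:J\in\mathcal J(\mathbb R^n)\}}. \tag{1}$$

Both closures are taken in $\mathcal H$, so both subspaces are evaluated under the true distribution. For smooth densities, the fields in (1) generate complete flows that preserve $q$ and $\hat q$, respectively. The space $\mathcal V$ is the whole weak kernel of $\mathcal A$ (Appendix A.1).

Let $P$ and $\widehat P$ be the orthogonal projectors onto these spaces. Since they have infinite rank, we measure the error by

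$$d=\|\widehat P-P\|_{\mathrm{op}}\in[0,1].$$

The adjoint of $\mathcal A$ is $-\nabla$. Hence the spectral gap $\lambda$ is the best constant in $\lambda^2\operatorname{Var}_qf\le\|\nabla f\|_{\mathcal H}^2$.

**Cells.** Let $M\ge2$. Let $S$ be a bounded open convex set of diameter $r$, and let $S^+$ be its $r/M$-neighborhood. We call $S$ an *$M$-cell* of $q$ if:

- **(C1)** $\sup_Sq\le M\inf_Sq$;
- **(C2)** $q(S^+)\le M\,q(S)$, where $q(\cdot)$ denotes probability;
- **(C3)** $S$ contains a two-dimensional disk of radius $r/M$.

A cell may be very thin, provided that it has two long directions. Write $\langle h\rangle_S$ for the Lebesgue mean of $h$ on $S$, and $\varphi_S=\langle\varphi\rangle_S$. Taking suprema over all $M$-cells, set

$$\Delta_M=\sup_S\mathrm{TV}\big(q(\cdot\mid S),\hat q(\cdot\mid S)\big),\qquad \|\varphi\|_{*,M}=\sup_S\langle|\varphi-\varphi_S|\rangle_S.$$

### 3.2 Characterizing the Subspace Distance

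**Theorem 3.1.** *For each $n\ge2$ there is $M_0(n)$ such that, for every $M\ge M_0(n)$, the following holds with a constant $C=C(n,M)$. Assume:*

- *(Target) $q$ is a positive log-concave probability density on $\mathbb R^n$.*
- *(Surrogate) $\hat q$ is a positive continuous probability density on $\mathbb R^n$.*

*Then*

$$C^{-1}\Delta_M\le\|\widehat P-P\|_{\mathrm{op}}\le C\Delta_M. \tag{2}$$

*The same bounds hold with $\min(1,\|\varphi\|_{*,M})$ in place of $\Delta_M$.*

Appendices A.1–A.5 contain the proof. For the upper bound, we contract space onto successive level sets of $q$. The contraction compresses volume more slowly than the density decays, which localizes the problem to convex pieces. We slice long thin pieces until they have two comparable directions, and then apply a div–curl estimate.

For the lower bound, we show that multiplication by the optimal discriminator $\hat q/(\hat q+tq)$ nearly preserves $\mathcal V$ for every prior ratio $t$. We then test this property inside one cell.

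The theorem says that a surrogate may oscillate arbitrarily fast, as long as the amplitude of $\varphi$ is small. It must, however, be accurate in every cell, however little mass the cell carries. Condition (C3) reflects the fact that a density-preserving flow has zero net flux through each cross-section of a tube. Changing the density slowly along the tube hardly affects such flows.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let $w(q)$ be the supremum of the diameters of the $M$-cells. For every $\delta>0$,*

$$C^{-1}\min\big(1,\delta w(q)\big)\le\sup_{\hat q:\ \operatorname{Lip}\varphi\le\delta}\|\widehat P-P\|_{\mathrm{op}}\le C\min\big(1,\delta w(q)\big).$$

*Moreover, $w(q)\le C/\lambda$.*

Thus $w(q)$ is the condition number for physical perturbations. The closest precedent for the role of a second direction is Savo (2011), who compares the Hodge eigenvalues of a convex body with the successive axes of its John ellipsoid.

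## 4 Examples: Subspace Stability in Explicit Environments

The statements in this section, and Corollary 3.2, are proved in Appendix A.6.

### 4.1 Anisotropic Gaussians

**Proposition 4.1.** *Let $q$ be Gaussian with principal standard deviations $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_n>0$. If $\operatorname{Lip}\varphi\le\delta$, then*

$$\|\widehat P-P\|_{\mathrm{op}}\le\kappa\delta,\qquad \kappa=(\sigma_1^{-2}+\sigma_2^{-2})^{-1/2}.$$

*No smaller constant works for all $\delta$.*

Here $\sigma_2/\sqrt2\le\kappa\le\sigma_2$, whereas $1/\lambda=\sigma_1$.

**Distant laws with close symmetries.** Shift the mean along the first axis by $\sqrt{\sigma_1/\sigma_2}$ standard deviations. Then $\delta=(\sigma_1\sigma_2)^{-1/2}$, so $d\le\sqrt{\sigma_2/\sigma_1}$. As $\sigma_1/\sigma_2\to\infty$, the subspace error tends to zero. Meanwhile the global total variation distance tends to one, and both $\delta/\lambda$ and $\mathbb E_qe^{\varphi}\,\mathbb E_qe^{-\varphi}=e^{\sigma_1/\sigma_2}$ diverge.

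### 4.2 Perturbations with Unbounded Score Error

**Proposition 4.2.** *The following hold with $C$ depending only on $n$.*

- *(Tempering) If $q$ is any positive log-concave density and $\hat q\propto q^{1+\alpha}$ with $\alpha>-1$, then $d\le C|\alpha|$.*
- *(Physical rotation) If $q=\mathcal N(0,I)$ and $\varphi\in C^1$, then $d\le C\sup_x|\nabla\varphi(x)|/(1+|x|)$. In particular, $\hat q=\mathcal N(0,(I+\alpha E)^{-1})$ gives $d\le C\|\alpha E\|_{\mathrm{op}}$.*
- *(Physical scaling) If $q=\mathcal N(0,I)$ and*
$$\hat q\propto\exp\Big[-\tfrac{1-3\alpha}{2}|x|^2-\tfrac\alpha4\Big(\sum_ix_i^4-\tfrac{0.9}{n}|x|^4\Big)\Big],$$
*then $d\ge1/C$ for every $\alpha>0$.*

The last two families are those of Anonymous (2026, Appendix C.1.2). Both have $\delta=\infty$ on $\mathcal H$, so operator error cannot distinguish them. On linear generators, a weak physical scaling causes no recovery error at all. On $\mathcal H$, it is the one that fails.

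## 5 Conclusion

For a log-concave target, recovering all distributional symmetries from a surrogate density is equivalent to approximating the conditional law on every cell. The spectral gap can overstate the difficulty by an arbitrary factor.

The result has several limits. We have not optimized the constants in Theorem 3.1, and the proof makes them grow at least exponentially with $n$. The surrogate must be a density, so score models that are not gradient fields are not covered. For restricted generator families, the gap-based theory remains the relevant one. Finally, a multimodal target may allow mass to circulate around a hole. We expect this to add a nonlocal term to (2), and we leave its form open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no numerical experiments. Appendix A states the classical tools used and proves the results of Sections 3 and 4.

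# A PROOFS

## A.1 Notation and Classical Tools

After a translation, $q\propto e^{-V}$ with $V$ finite and convex and $\min V=V(0)=0$. The sublevel sets of $V$ are bounded. Constants $C$ depend only on $n$ and on the parameters $M,L,C_1$ in force. We write $|S|$ for volume and $\|\cdot\|_F$ for the unweighted $L^2(F)$ norm.

For an open convex set $\Omega$ and $y\in\Omega$, put $\Omega(y,\rho)=\Omega\cap B(y,\rho)$. A homothety about $y$ gives the doubling property

$$|\Omega(y,t\rho)|\le t^n|\Omega(y,\rho)|\qquad(t\ge1). \tag{3}$$

The maximal operator over these sets is therefore bounded on $L^s(\Omega)$ for $s>1$, uniformly in $\Omega$.

**Gradients.** On an open convex set $F$, a locally square-integrable field that annihilates $\mathcal J(F)$ is the gradient of an $H^1_{\rm loc}$ function (de Rham's theorem). Consequently,

$$\widehat{\mathcal V}^\perp=W_\varphi:=\{e^\varphi\nabla f\in\mathcal H:f\in H^1_{\rm loc}\},\qquad \mathcal V^\perp=W_0.$$

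Truncating, cutting off and mollifying $f$ shows that $\nabla C_c^\infty$ is dense in $W_0$. Thus $\mathcal V$ is the weak kernel of $\mathcal A$. For bounded $F$ we also have

$$\operatorname{err}(\beta;F):=\min_h\|\beta-\nabla h\|_F=\sup\Big\{\int\beta\cdot J:J\in\mathcal J(F),\ \|J\|_F\le1\Big\}. \tag{4}$$

A minimizer lies in $H^1(F)$ and satisfies $\|\nabla h\|_F\le\|\beta\|_F$.

**Inequalities on convex sets.** By John's theorem, a bounded open convex set $S$ is an affine image of a convex set between $B(0,1)$ and $B(0,n)$. On such normalized sets, the Poincaré and Sobolev–Poincaré inequalities have uniform constants. Transforming back gives

$$\|f-f_S\|_S\le C\operatorname{diam}(S)\|\nabla f\|_S,\qquad \langle|f-f_S|^{p'}\rangle_S^{1/p'}\le C\operatorname{diam}(S)\langle|\nabla f|^p\rangle_S^{1/p}, \tag{5}$$

where $p=2n/(n+1)$ and $p'=2n/(n-1)$ are conjugate exponents.

On a normalized set, every mean-zero $b\in C_c^\infty(S)$ equals $\nabla\cdot\xi$ for some $\xi\in C_c^\infty(S;\mathbb R^n)$ with $\|\nabla\xi\|_S\le C\|b\|_S$. This is Bogovskii's lemma (Galdi, 2011, Lemma III.3.1).

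**Whitney covers.** Let $\rho$ be $1/20$-Lipschitz and positive on an open set $E$. Choose a maximal family of balls $B=B(y,\rho(y))$, $y\in E$, such that the balls $\frac15B$ are disjoint. The balls $\frac12B$ then cover $E$. There is a locally Lipschitz partition of unity $\{\chi_B\}$ on $E$, with $\chi_B=0$ outside $B$ and $|\nabla\chi_B|\le C/\rho(y)$. If $t\operatorname{Lip}\rho\le1/4$, the dilates $tB$ have overlap bounded in terms of $n$ and $t$.

**Gaps between subspaces.** For closed subspaces $U,U'$, let $\gamma(U,U')$ be the supremum of $\operatorname{dist}(u,U')$ over unit vectors $u\in U$. The distance between their projectors is $\max\{\gamma(U,U'),\gamma(U',U)\}$. If this is below $1$, the two terms are equal (Kato, 1976, Theorem I.6.34).

**Lemma A.1.** *Let $\eta<1$.*

*(a) Let $m_t$, $0\le t\le T$, be a sup-norm continuous path of positive functions, each bounded and bounded away from zero, with $m_0=1$. If $\gamma(m_tU,U)\le\eta$ for all $t$, then $\gamma(U,m_tU)\le\eta$ for all $t$.*

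*(b) If $\gamma(W_{\theta\circ\varphi},W_0)\le\eta$ for every $1$-Lipschitz $\theta:\mathbb R\to\mathbb R$, then $d\le\eta$.*

*Proof.* (a) The projector distance is continuous in $t$, starts at $0$, and takes values in $[0,\eta]\cup\{1\}$.

(b) It remains to bound $\gamma(W_0,W_\varphi)$. Let $\varphi^T$ be $\varphi$ truncated at $\pm T$. Part (a), with $m_t=e^{t\varphi^T}$ for $0\le t\le1$, shows that each unit vector of $W_0$ is within $\eta$ of some $\beta_T\in W_{\varphi^T}$. A weak limit point $\beta$ as $T\to\infty$ is also within $\eta$. On each ball, $\varphi^T=\varphi$ for large $T$. Hence $\beta$ is orthogonal to every $J/\hat q$, and so $\beta\in W_\varphi$. □

## A.2 Oscillation on Cells

**Lemma A.2.** *(a) Let $L\ge1$. Suppose that $V(y)\le a$, that $V\ge a-L$ on $B(y,2\rho)$, and that $S=B(y,\rho)\cap\{V<a+1\}$ contains a two-dimensional disk of radius $\rho/L$. Then $S$ is an $M$-cell for some $M=M(n,L)$.*

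*(b) If $S$ is an $M$-cell, then $V\ge\sup_SV-2\log(2^nM^2)$ on $S^+$.*

*Proof.* (a) Conditions (C1) and (C3) are immediate, and $S^+\subseteq B(y,2\rho)$. For $j\ge1$, the homothety about $y$ with ratio $1/(2j)$ maps $B(y,2\rho)\cap\{V<a+j\}$ into $S$. Therefore

$$\int_{B(y,2\rho)}e^{-V}\le e^{-a}|S|\Big(2^ne^L+\sum_{j\ge2}(2j)^ne^{1-j}\Big)\le C\int_Se^{-V}.$$

(b) Let $a=\sup_SV$ and $z\in S^+$. The set $(z+S)/2$ lies in $S^+$, and $V\le(V(z)+a)/2$ on it. By (C2) and (C1), $2^{-n}|S|e^{-(V(z)+a)/2}\le M^2e^{-a}|S|$. □

It is convenient to work with the truncated oscillation

$$\omega_M=\omega_M(\varphi)=\sup_{M\text{-cells }S}\ \inf_{c\in\mathbb R}\big\langle\min(1,|\varphi-c|)\big\rangle_S.$$

It does not increase when $\varphi$ is composed with a $1$-Lipschitz function. For $c=\log(\hat q(S)/q(S))$, twice the total variation distance on $S$ equals $\mathbb E_q[\,|e^{\varphi-c}-1|\mid S]$. Together with (C1), this gives the first of the bounds

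$$\omega_M\le C\Delta_M,\qquad \omega_M\le\min(1,\|\varphi\|_{*,M}). \tag{6}$$

The second is immediate. The converse adapts the argument of John & Nirenberg (1961) and Strömberg (1979).

**Lemma A.3.** *For each $M$ there are $M'\ge M$, $C_1$ and $\varepsilon_0>0$, depending only on $n$ and $M$, such that $\omega_{M'}<\varepsilon\le\varepsilon_0$ implies*

$$\Big\langle\exp\frac{|\varphi-\varphi_S|}{C_1\varepsilon}\Big\rangle_S\le C_1 \tag{7}$$

*for every $M$-cell $S$.*

*Proof.* Let $r=\operatorname{diam}S$, $\rho_0=r/(2M)$ and $\Omega=\{V<\sup_SV+1\}$. For $y\in S$ and $\rho\le\rho_0$, the set $\Omega(y,\rho)$ contains $y+(\rho/r)(S-y)$, and hence a disk of radius $\rho/M$. By both parts of Lemma A.2, it is an $M'$-cell. Choose $c(y,\rho)$ so that $\min(1,|\varphi-c(y,\rho)|)$ has mean below $\varepsilon$ on it. Define

$$\Gamma(t)=\sup_{y\in S,\ \rho\le\rho_0}\frac{|\{x\in S\cap B(y,\rho/2):|\varphi(x)-c(y,\rho)|>t\varepsilon\}|}{|\Omega(y,\rho)|}\le1.$$

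Put $A=4\cdot30^n$ and assume $A\varepsilon\le1$. Fix $y,\rho$ and write $c=c(y,\rho)$. The open set $E=\{z\in\Omega(y,\rho):|\varphi(z)-c|>A\varepsilon\}$ has volume at most $|\Omega(y,\rho)|/A$.

For $x\in E\cap S\cap B(y,\rho/2)$, let $\rho_x$ be the largest radius $2^{-j}\rho/20$, $j\ge0$, for which $E$ fills at least half of $\Omega(x,\rho_x)$. It exists because $E$ is open. By (3), $|\Omega(x,\rho/20)|\ge30^{-n}|\Omega(y,\rho)|$, so $j\ge1$.

By maximality, $|\varphi-c|\le A\varepsilon$ on more than half of $\Omega(x,2\rho_x)$. This is at least a fraction $5^{-n}/2$ of $\Omega(x,10\rho_x)$. It follows that

$$|c(x,10\rho_x)-c|\le(A+2\cdot5^n)\varepsilon\le2A\varepsilon.$$

Vitali's lemma gives disjoint balls $B(x_i,\rho_{x_i})$ whose fivefold dilates cover all these points $x$. They satisfy

$$\sum_i|\Omega(x_i,10\rho_{x_i})|\le2\cdot10^n|E|\le\tfrac12|\Omega(y,\rho)|.$$

Hence $\Gamma(t+2A)\le\Gamma(t)/2$ for $t\ge0$, and $\Gamma$ decays exponentially.

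Now cover $S$ by at most $C$ balls $B(y_i,\rho_0/2)$ with $y_i\in S$. If two of them meet at $z\in S$, then $\Omega(z,\rho_0/2)$ fills at least a fraction $3^{-n}$ of both corresponding sets $\Omega(y_i,\rho_0)$. Their constants therefore differ by at most $2\cdot3^n\varepsilon$. Since $S$ is connected, all $c(y_i,\rho_0)$ lie within $C\varepsilon$ of one number $c$.

Conditions (C1) and (C2) give $|\Omega(y_i,\rho_0)|\le C|S|$. Thus $|\{x\in S:|\varphi-c|>t\varepsilon\}|\le Ce^{-t/C}|S|$. This implies $|\varphi_S-c|\le C\varepsilon$ and (7). □

Put $\Theta(t)=e^{|t|}-1$, a convex function. For small $\varepsilon$, (7) and Jensen's inequality give

$$\langle\Theta(\varphi-\varphi_S)\rangle_S\le C\varepsilon. \tag{8}$$

The total variation distance on $S$ is at most $\mathbb E_q[\,|e^{\varphi-\varphi_S}-1|\mid S]$. We conclude that

$$\Delta_M+\min(1,\|\varphi\|_{*,M})\le C\omega_{M'}. \tag{9}$$

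When $\omega_{M'}$ is not small, (9) is trivial.

## A.3 Estimates on One Convex Piece

The next lemma combines the div–curl argument of Coifman et al. (1993) with a Calderón–Zygmund telescoping sum (Stein, 1993, Chapters III–IV). Its hypothesis involves only balls centered in $F$. This matters because balls near the boundary of $\Omega$ need not cut out cells.

**Lemma A.4.** *Let $F\subseteq\Omega$ be nonempty open convex sets with $\operatorname{diam}F\le D$, and put $F^*=\{x\in\Omega:\operatorname{dist}(x,F)<2D\}$. Suppose that (7) holds on every set $Q=\Omega(y,\rho)$ with $y\in F$ and $\rho\le2D$. If $\varepsilon$ is small in terms of $n$ and $C_1$, then every $\beta=e^\varphi\nabla f$ with $f\in H^1_{\rm loc}(\mathbb R^n)$ satisfies*

$$\operatorname{err}(\beta;F)\le C\varepsilon\|\beta\|_{F^*}.$$

*Proof.* Fix $J\in\mathcal J(F)$, and put $g=J\cdot\nabla f$ and $u=e^\varphi$. By (4), we must estimate $\int ug$. For the sets $Q$ in the statement, define

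$$\Lambda(Q)=e^{\varphi_Q}\langle|J|^p\rangle_Q^{1/p}\langle|\nabla f|^p\rangle_Q^{1/p},\qquad G(x)=\sup_{Q\ni x}\Lambda(Q),$$

with $G=0$ off $F^*$. Fix $s=(p+2)/2\in(p,2)$. Hölder's inequality and (7) give $e^{\varphi_Q}\langle|\nabla f|^p\rangle_Q^{1/p}\le C\langle|\beta|^s\rangle_Q^{1/s}$. The maximal theorem and Lebesgue differentiation then yield

$$\|G\|_{L^1}\le C\|J\|_F\|\beta\|_{F^*},\qquad u|g|\le G\ \text{ a.e. on }F. \tag{10}$$

Suppose that $\zeta$ is locally Lipschitz on $F$, vanishes off $Q=\Omega(y,\rho)$, and has $|\nabla\zeta|\le C/\rho$. Then $\int\zeta g=-\int(f-f_Q)J\cdot\nabla\zeta$, so (5) gives

$$e^{\varphi_Q}\Big|\int\zeta g\Big|\le C\Lambda(Q)|Q|. \tag{11}$$

We may assume $\|G\|_{L^1}>0$. Fix $Q_0=\Omega(y_0,2D)$ with $y_0\in F$. Let $k_0$ be the least integer with $2^{k_0}|Q_0|\ge3^n\|G\|_{L^1}$. Since $\Lambda(Q)|Q|\le\|G\|_{L^1}$, (3) shows that $\Lambda(Q)\le2^{k_0}$ whenever $Q$ has radius at least $D$.

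For $k\ge k_0$, let $O_k=\{G>2^k\}$, which is open. Take a Whitney cover of $F\cap O_k$ for the radius function

$$\rho_k(x)=\tfrac1{20}\min\{\operatorname{dist}(x,\Omega\setminus O_k),D\}.$$

Let $\mathcal W_k$ consist of its balls intersected with $\Omega$, and write $tQ=\Omega(y,t\rho)$. The sets $4Q$ lie in $O_k$ and have bounded overlap. Each $21Q$ either meets $\Omega\setminus O_k$ or has radius at least $D$. By (3) and (7),

$$\Lambda(Q)\le C\Lambda(21Q)\le C2^k\qquad(Q\in\mathcal W_k).$$

Define $u_k=\sum_{Q\in\mathcal W_k}\chi_Qe^{\varphi_Q}$ on $F\cap O_k$, and $u_k=u$ on $F\setminus O_k$. At the top level, put $\mathcal W_{k_0-1}=\{Q_0\}$, $\chi_{Q_0}=1$ and $u_{k_0-1}=e^{\varphi_{Q_0}}$. The $u_k$ are uniformly bounded and converge to $u$ almost everywhere. Since $\int g=0$,

$$\int ug=\sum_{k\ge k_0}\int(u_k-u_{k-1})g,$$

where

$$u_k-u_{k-1}=\sum_{Q'\in\mathcal W_{k-1}}\chi_{Q'}\Big[\mathbf 1_{F\setminus O_k}(u-e^{\varphi_{Q'}})+\sum_{Q\in\mathcal W_k}\chi_Q(e^{\varphi_Q}-e^{\varphi_{Q'}})\Big].$$

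Consider $k>k_0$. By (10), the first term in the bracket contributes at most $2^k\int_{Q'}\Theta(\varphi-\varphi_{Q'})$.

If $Q$ meets $Q'$, then $\rho_k\le\rho_{k-1}$ shows that the radius of $Q$ is at most $21/19$ times that of $Q'$. Thus $Q\subseteq4Q'$, and (11) applies to $\zeta=\chi_Q\chi_{Q'}$. By Jensen's inequality, this pair contributes at most

$$C2^k|Q|\,\Theta(\varphi_Q-\varphi_{Q'})\le C2^k\int_Q\Theta(\varphi-\varphi_{Q'}).$$

Apply (8) on $4Q'$, noting that $|\varphi_{Q'}-\varphi_{4Q'}|\le C\varepsilon$. Bounded overlap shows that level $k$ contributes at most

$$C2^k\sum_{Q'}\int_{4Q'}\Theta(\varphi-\varphi_{Q'})\le C\varepsilon2^k|O_{k-1}|.$$

At level $k_0$, all the sets involved lie in $Q_0$, and the same argument gives $C\varepsilon2^{k_0}|Q_0|$. Summing over $k$, we obtain $|\int ug|\le C\varepsilon\|G\|_{L^1}$. Now use (10). □

We next allow $F$ to be long and thin.

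**Lemma A.5.** *For each $L\ge1$ there is $M_1=M_1(n,L)$ with the following property. Let $F$ be open and convex with diameter $r<\infty$, and let $F^\sharp$ be its $20r$-neighborhood. Suppose that $V\le a$ on $F$ and $V\ge a-L$ on $F^\sharp$. If (7) holds on all $M_1$-cells with $\varepsilon$ small, then every $\beta=e^\varphi\nabla f$ satisfies*

$$\operatorname{err}(\beta;F)\le C\varepsilon\|\beta\|_{F^\sharp\cap\{V<a+1\}}.$$

*Proof.* Put $\Omega=\{V<a+1\}$. For this proof, choose coordinates in which a diameter of $\overline F$ joins $0$ to $re_1$. Let $b(t)$ be the largest distance to this axis within the slice $\overline F\cap\{x_1=t\}$. Set

$$\rho(t)=\sup_{0\le s\le r}\big(b(s)-|s-t|/100\big).$$

This function is $1/100$-Lipschitz, and $0<b\le\rho\le r$ on $(0,r)$.

*Slicing.* Starting from $t_0=r/2$, move outward in both directions, taking a step of length $\rho_i=\rho(t_i)$ from the node $t_i$. Stop in a direction once a node leaves $(0,r)$. The nodes cannot accumulate inside $(0,r)$. For $t_i\in(0,r)$, put $F_i=F\cap\{t_{i-1}<x_1<t_{i+1}\}$.

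Both neighbors of $t_i$ are at distance between $0.98\rho_i$ and $1.02\rho_i$, so $\operatorname{diam}F_i\le5\rho_i$. With $D=5\rho_i$, the set $F_i^*$ lies in $F^\sharp\cap\Omega$ and in the slab $|x_1-t_i|<12\rho_i$. In that slab, $0.88\le\rho(x_1)/\rho_i\le1.12$. The sets $F_i^*$ therefore have bounded overlap.

*Finding disks.* Choose $s$ with $b(s)\ge\rho_i/2+|s-t_i|/100$, and a point $z$ of that slice at distance $b=b(s)$ from the axis. The triangle with vertices $0,re_1,z$ lies in $\overline F$, has height $b$, and has its base as a longest side. Its inradius is thus between $b/3$ and $b/2$. Its angle at $z$ is at least $\pi/3$, so its incenter is within $b$ of $z$.

For every $y\in F_i$, the inscribed disk consequently lies in $B(y,110b)$. Let $\rho'\le10\rho_i\le20b$. A homothety about $y$ places a disk of radius $\rho'/330$ in $\overline F\cap B(y,\rho')\subseteq\Omega(y,\rho')$. By Lemma A.2(a), $\Omega(y,\rho')$ is an $M_1$-cell. Lemma A.4 now gives $\operatorname{err}(\beta;F_i)\le C\varepsilon\|\beta\|_{F_i^*}$.

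*Gluing.* Choose minimizers $h_i$ on $F_i$, adding constants so that $h_{i+1}-h_i$ has mean zero on $F_i\cap F_{i+1}$. Let $\chi_i(x_1)$ be the piecewise linear partition of unity with nodes $t_i\in(0,r)$, constant beyond an extreme node. Put $h=\sum_i\chi_ih_i$. On $F_i\cap F_{i+1}$,

$$\beta-\nabla h=\chi_i(\beta-\nabla h_i)+\chi_{i+1}(\beta-\nabla h_{i+1})-(h_{i+1}-h_i)\nabla\chi_{i+1}.$$

By (5), the last term has norm at most $C(\operatorname{err}(\beta;F_i)+\operatorname{err}(\beta;F_{i+1}))$. Summing squares and using bounded overlap proves the lemma. □

## A.4 Localization and the Upper Bound

Gluing local primitives is a standard device in estimates for differential forms (McGowan, 1993). Here we need infinitely many pieces and a constant independent of $q$.

Put $N=500n$ and $\tau=1/N$. Define $K_k=\{V\le k\}$ and $U_k=\{V<k+N\}$. For $k\ge1$, let $\mathcal B_k$ be a Whitney cover of $\mathbb R^n\setminus K_k$ for the radius function $\tau\operatorname{dist}(x,K_k)$. Keep the balls that meet $U_k$, and put $F_{k,B}=3B\cap U_k$.

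**Lemma A.6 (Localization).** *Every $\beta\in\mathcal H$ satisfies*

$$\inf_{h\in H^1_{\rm loc}}\int|\beta-\nabla h|^2e^{-V}\le C\Big[\operatorname{err}(\beta;U_0)^2+\sum_{k\ge1}e^{-k}\sum_{B\in\mathcal B_k}\operatorname{err}(\beta;F_{k,B})^2\Big].$$

*Proof.* Let $\pi_k$ be the nearest-point projection onto $K_k$, and define

$$\Phi_k=(1-\tau)\,\mathrm{id}+\tau\pi_k.$$

The map $\pi_k$ is monotone and $1$-Lipschitz, so

$$(1-\tau)|x-y|\le|\Phi_k(x)-\Phi_k(y)|\le|x-y|.$$

Thus $\Phi_k$ is injective, with Jacobian at least $(1-\tau)^n\ge1/2$ almost everywhere. The same holds for each map $(1-s)\,\mathrm{id}+s\Phi_k$, $0\le s\le1$. Also, $\Phi_k$ fixes $K_k$, and convexity of $V$ gives $\Phi_k(U_k)\subseteq U_{k-1}$. Write $\Phi^*\beta=(D\Phi)^\top(\beta\circ\Phi)$, so that $\Phi^*\nabla h=\nabla(h\circ\Phi)$.

*One step.* Fix $k\ge1$. For $B\in\mathcal B_k$ of radius $r_B$, let $h_B$ attain $\operatorname{err}(\beta;F_{k,B})$. If $x\in B\cap U_k$, the segment from $x$ to $\Phi_k(x)$ has length below $2r_B$ and lies in $F_{k,B}$. Integrating along these segments and using the Jacobian bound gives

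$$\|h-h\circ\Phi_k\|_{B\cap B'\cap U_k}\le Cr_B\|\nabla h\|_{F_{k,B}\cap F_{k,B'}} \tag{12}$$

for $B,B'\in\mathcal B_k$ and $h\in H^1(F_{k,B}\cap F_{k,B'})$. On $U_k$, define

$$g_k=\sum_B\chi_B\,(h_B-h_B\circ\Phi_k),\qquad R_k=\beta-\Phi_k^*\beta-\nabla g_k.$$

By (12), the gradient of each summand has norm at most $C\|\beta\|_{F_{k,B}}$, and the summand itself has norm at most $Cr_B\|\beta\|_{F_{k,B}}$. By bounded overlap, the series converges in $H^1(U_k)$. Both $g_k$ and $R_k$ vanish almost everywhere on $K_k$. Outside $K_k$,

$$R_k=\sum_B\chi_B\big[(\beta-\nabla h_B)-\Phi_k^*(\beta-\nabla h_B)\big]-\sum_B(h_B-h_B\circ\Phi_k)\nabla\chi_B.$$

Since $\sum_B\nabla\chi_B=0$, on a given ball $B'$ we may replace $h_B$ by $h_B-h_{B'}$ in the last sum. Applying (12) to these differences yields

$$\|R_k\|_{U_k}^2\le C\sum_B\operatorname{err}(\beta;F_{k,B})^2. \tag{13}$$

For $k=0$, let $g_0$ attain $\operatorname{err}(\beta;U_0)$ and put $R_0=\beta-\nabla g_0$.

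*All steps.* Let $\Psi_k=\Phi_k\circ\Phi_{k+1}\circ\cdots$. On a bounded set, all sufficiently late factors act as the identity, so this composition is well defined. Downward induction shows that $\Psi_{k+1}$ maps $\mathbb R^n$ into $U_k$. Since $\Psi_k^*=\Psi_{k+1}^*\Phi_k^*$, telescoping gives

$$\beta-\nabla\sum_{k\ge0}g_k\circ\Psi_{k+1}=\sum_{k\ge0}\Psi_{k+1}^*R_k=:R,$$

where both sums are locally finite.

On the shell $A_j=\{j\le V<j+1\}$, only the terms $k\le j$ survive. There $\Psi_{k+1}=\Phi_{k+1}\circ\dots\circ\Phi_j$ is injective and $1$-Lipschitz, with Jacobian at least $2^{k-j}$. Therefore

$$e^{-j/2}\|R\|_{A_j}\le\sum_{k\le j}(2/e)^{(j-k)/2}\,e^{-k/2}\|R_k\|_{U_k}.$$

Since $2/e<1$, Young's convolution inequality and (13) complete the proof. □

**Proof of the upper bounds in Theorem 3.1.** Take $M_1=M_1(n,N)$ from Lemma A.5. Let $M_0$ be the constant $M'$ that Lemma A.3 assigns to $M_1$. Suppose that $\omega_{M_0}(\varphi)<\varepsilon$ with $\varepsilon$ small, so that (7) holds on all $M_1$-cells. Let $\beta\in W_\varphi$.

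Lemma A.5 applies to $U_0$ with $a=L=N$. It also applies to $F_{k,B}$ with $a=k+N$ and $L=N$, because $F_{k,B}^\sharp\subseteq123B$ and this ball misses $K_k$. Hence

$$e^{-k}\operatorname{err}(\beta;F_{k,B})^2\le C\varepsilon^2\int_{123B\cap\{k<V<k+N+1\}}|\beta|^2e^{-V}.$$

These domains have bounded overlap as both $k$ and $B$ vary. Lemma A.6 now gives $\gamma(W_\varphi,W_0)\le C\varepsilon$.

This argument used only the continuity of $\varphi$ and the bound on $\omega_{M_0}$. It therefore applies to $\theta\circ\varphi$ for every $1$-Lipschitz $\theta$. Lemma A.1(b) gives

$$d\le C\omega_{M_0}. \tag{14}$$

If $\omega_{M_0}$ is not small, (14) follows from $d\le1$. Every $M_0$-cell is an $M$-cell for $M\ge M_0$, so (6) gives both upper bounds. □

## A.5 The Lower Bound

**Lemma A.7 (Discriminators).** *For $t>0$, let $\psi_t=\hat q/(\hat q+tq)$. For all $J\in\mathcal J(\mathbb R^n)$ and all compactly supported Lipschitz $f$,*

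$$\Big|\int\psi_t\,J\cdot\nabla f\Big|\le Cd\,\|J/q\|_{\mathcal H}\|\nabla f\|_{\mathcal H}.$$

*Proof.* We first pass to a ball, on which $\varphi$ is bounded. Let $Z=B(0,R)$ contain the support of $J$, with $R$ so large that $V\ge1$ on $\partial Z$. Extend any $h\in H^1(Z)$ by $\tilde h(x)=h(R^2x/|x|^2)$ outside $Z$. With $s=R/|y|$,

$$\int_{\mathbb R^n\setminus Z}|\nabla\tilde h|^2q=\int_Z|\nabla h(y)|^2s^{2n-4}q(s^2y)\,dy.$$

Since $V$ increases along rays, $q(s^2y)\le q(y)$. For $s\ge2$, convexity also gives $V(y)\le V(s^2y)/4$ and $V(s^2y)\ge sV(sy)\ge s$. In that case $q(s^2y)\le e^{-3s/4}q(y)$. Thus $\|\nabla\tilde h\|_{\mathcal H}\le C\|\nabla h\|_{L^2(Z,q)}$.

Let $U$ be the closure of $\mathcal J(Z)/q$ in $L^2(Z,q)$. Its orthogonal complement is $\nabla H^1(Z)$. If $v\in U$, then $e^{-\varphi}v$, extended by zero, lies in $\widehat{\mathcal V}$. Pairing it with $\nabla\tilde h\in\mathcal V^\perp$ shows that

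$$\gamma(e^{-\varphi}U,U)\le\eta:=Cd.$$

We may assume $\eta<1$, since otherwise the claim follows from $0\le\psi_t\le1$.

Put $m_t=1+te^{-\varphi}=1/\psi_t$. For $v\in U$ and $t\ge0$,

$$\operatorname{dist}(m_tv,U)\le\eta\|te^{-\varphi}v\|\le\eta\|m_tv\|.$$

By Lemma A.1(a), for $v=J/q$ there is $v'\in U$ with $\|v-m_tv'\|\le\eta\|v\|$. Dividing by $m_t\ge1$ gives $\|\psi_tv-v'\|\le\eta\|v\|$. Finally, pair with $\nabla f$, which is orthogonal to $v'$. □

**Proof of the lower bounds in Theorem 3.1.** Let $M\ge2$ be arbitrary, and let $S$ be an $M$-cell of diameter $r$. Use orthonormal coordinates centered at its John ellipsoid and aligned with the semiaxes $a_1\ge\dots\ge a_n$. The disk in (C3) has a diameter orthogonal to $e_1$. Hence

$$r/(nM)\le a_2\le a_1\le r. \tag{15}$$

Let $b\in C_c^\infty(S)$ have mean zero. Bogovskii's lemma, after rescaling the axes, gives $\xi\in C_c^\infty(S;\mathbb R^n)$ with

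$$\nabla\cdot\xi=b,\qquad \|\partial_j\xi_i\|_S\le C(a_i/a_j)\|b\|_S.$$

For each $i$, choose $j\in\{1,2\}$ with $j\ne i$, and set

$$J_i=(\partial_i\xi_i)e_j-(\partial_j\xi_i)e_i,\qquad f_i=x_j\Big(1-\frac Mr\operatorname{dist}(x,S)\Big)_+.$$

Then $J_i\in\mathcal J(S)$ and $\sum_iJ_i\cdot\nabla f_i=b$. By (15), $\|J_i\|_S\le C\|b\|_S$. Also, $|\nabla f_i|\le C$, and $f_i$ vanishes outside $S^+$. With $q_0=\inf_Sq$, conditions (C1) and (C2) give

$$\|J_i/q\|_{\mathcal H}^2\le Cq_0^{-1}\|b\|_S^2,\qquad \|\nabla f_i\|_{\mathcal H}^2\le Cq_0|S|. \tag{16}$$

Lemma A.7 yields $|\int\psi_tb|\le Cd\,|S|^{1/2}\|b\|_S$. Such functions $b$ are dense among the mean-zero functions in $L^2(S)$. Therefore $\langle|\psi_t-(\psi_t)_S|\rangle_S\le Cd$.

Take $t=e^c$, where $c$ is a median of $\varphi$ on $S$. Then $\psi_t=(1+e^{c-\varphi})^{-1}$ has median $1/2$, and $|\psi_t-1/2|\ge\frac15\min(1,|\varphi-c|)$. A median minimizes mean absolute deviation, so

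$$\omega_M\le C(n,M)\,d\qquad\text{for every }M\ge2. \tag{17}$$

Apply (17) with $M'$ in place of $M$, and use (9). This completes the proof of Theorem 3.1. □

## A.6 Consequences

**Proof of Corollary 3.2.** If $\operatorname{Lip}\varphi\le\delta$, then $\omega_M\le\min(1,\delta w(q))$. The upper bound follows from (14).

Conversely, take a cell $S$ whose closure has a diameter from $0$ to $re_1$, and put $\delta'=\min(\delta,1/r)$. Let $\varphi$ be $\delta'x_1$ clipped to $[0,\delta'r]$, plus a normalizing constant. The set $S$ contains a copy of itself of ratio $1/4$ at each end of the diameter. For every $c$, one of these copies has $|\varphi-c|\ge\delta'r/4$ throughout. Thus $\omega_M\ge4^{-n-1}\min(1,\delta r)$, and (17) gives the lower bound.

Finally, let $f=x_1(1-M\operatorname{dist}(x,S)/r)_+$. The same two copies give $\operatorname{Var}_qf\ge r^2q(S)/C$. As in (16), $\|\nabla f\|_{\mathcal H}^2\le Cq(S)$. Hence $\lambda r\le C$. □

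**Proof of Proposition 4.1.** We use the classical Hermite diagonalization of the Gaussian exterior derivative. Work in centered principal coordinates, and let $h_\nu$ be the orthonormal Hermite polynomials of $q$. Then $\partial_ih_\nu=\xi_{\nu,i}h_{\nu-e_i}$, where $\xi_{\nu,i}=\sqrt{\nu_i}/\sigma_i$.

Expand $\beta=e^\varphi\nabla f\in W_\varphi$ as $\beta_i=\sum_{\nu\ne0}c_{\nu,i}h_{\nu-e_i}$, with $c_{\nu,i}=0$ when $\nu_i=0$. Its distributional curl, $(\partial_i\beta_j-\partial_j\beta_i)_{i<j}$, equals $\nabla\varphi\wedge\beta\in L^2(q)$. Integrating by parts against Hermite polynomials gives

$$\delta^2\|\beta\|_{\mathcal H}^2\ge\|\operatorname{curl}\beta\|_{L^2(q)}^2=\sum_\nu|\xi_\nu\wedge c_\nu|^2=\sum_\nu|\xi_\nu|^2\operatorname{dist}(c_\nu,\mathbb R\xi_\nu)^2.$$

A summand vanishes if $\nu$ has only one nonzero entry. Otherwise, $|\xi_\nu|^2\ge\kappa^{-2}$. Since $\xi_\nu$ is the coefficient vector of $\nabla h_\nu$, we obtain $\gamma(W_\varphi,W_0)\le\kappa\delta$. This holds for every $\delta$-Lipschitz function, so Lemma A.1(b) gives $d\le\kappa\delta$. The case $\kappa\delta\ge1$ is trivial.

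For sharpness, take $\varphi=\delta x_1+\text{const}$. Then $\beta=e^{\delta x_1}e_2$ lies in $W_\varphi$, and $v=\sigma_1^2x_2e_1-\sigma_2^2x_1e_2$ lies in $\mathcal V$. Direct integration gives

$$d\ge\frac{|\langle\beta,v\rangle_{\mathcal H}|}{\|\beta\|_{\mathcal H}\|v\|_{\mathcal H}}=\kappa\delta\,e^{-\delta^2\sigma_1^2/2}.$$

Let $\delta\to0$. □

**Proof of Proposition 4.2.** Under tempering, (C1) bounds the oscillation of $\varphi$ on an $M_0$-cell by $|\alpha|\log M_0$. Apply (14).

Now let $V=|x|^2/2$, and let $S$ be an $M_0$-cell of diameter $r$. Strong convexity along a diameter and (C1) give $r^2/8\le\log M_0$. If $x\in S$ and $|x|\ge r/M_0$, moving a distance $r/M_0$ toward the origin lowers $V$ by at least $r|x|/(2M_0)$. Lemma A.2(b) bounds this decrease. Hence $r(1+|x|)\le C$ throughout $S$, and (14) gives the second statement.

For the third statement, the balls $B(te_1,1/(1+t))$, $t\ge0$, are $M$-cells for one $M=M(n)$, because $V$ has bounded oscillation on their doubles. For large $t$, we have $\partial_1\varphi\le-\alpha t^3/4$ on such a ball. For any $c$, the set $\{|\varphi-c|\le1\}$ then meets each chord parallel to $e_1$ in length at most $8/(\alpha t^3)$. It occupies a fraction at most $C/(\alpha t^2)$ of the ball. Letting $t\to\infty$ gives $\omega_M=1$, and (17) yields $d\ge1/C$. □
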